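# Minimum log-log distance estimator under smooth covariate shift: closed form, no tuning and efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, a source sample can be weighted to minimize a distance between its covariate distribution and that of a target sample. The Wasserstein distance gives nearest neighbor matching, which is inefficient and, above dimension four, not root-$n$ consistent in general. We use instead the energy distance with $|x|$ replaced by $1/\log\log(e^e+|x|^{-2})$. The weights have a closed form and involve no penalty or tuning parameter.

Suppose that the sample sizes are comparable, that the covariates lie on an unknown compact smooth $d$-dimensional manifold without boundary, that both densities are $\beta$-Hölder, and that the source density is positive. If $\beta>d/2$, the estimator is semiparametrically efficient for every square-integrable outcome, and the weighted distribution function has the efficient Gaussian limit. For bounded outcomes whose regression has Sobolev smoothness $\alpha>0$, efficiency holds whenever $\alpha+\beta>d/2$. This last result also holds on convex domains if the regression is sufficiently smooth near the boundary.

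## 1 Introduction

Under covariate shift, responses are observed in a source population, while inference concerns a target population with the same conditional law of the response and a different covariate distribution (Shimodaira, 2000). Data missing at random and unconfounded treatment effects have the same structure. Lang, Zhang and Liu (2026) proposed to weight the source sample by minimizing one fixed distance to the target sample. This principle needs no nuisance model and no tuning. It also produces a single estimate of the target distribution, which can be used for any outcome.

With the Wasserstein distance, the principle gives the 1-nearest neighbor estimator, whose bias is of order $n^{-2/d}$ even in smooth models (Abadie and Imbens, 2006). Lang et al. report that this estimator can be super-efficient, but their variance omits a term caused by the reuse of source points. For example, take uniform covariates on $[0,1]$, two samples of size $n$, and a response that is an independent random sign. If $V_i$ are the lengths of the Voronoi cells, then $n$ times the variance is $1+(n-1)\mathbb E\sum_iV_i^2\to5/2$. Both their formula and the efficiency bound equal $1$. We therefore ask whether another distance makes the principle efficient in every dimension, and for which outcomes.

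Three lines of work come closest. *The first modifies matching.* A diverging number of neighbors gives efficiency for $d\le3$ (Viel, Truquet and Yamane, 2025), and in general after a regression correction (Lin, Ding and Han, 2023). Holzmann and Meister (2024) obtain the root-$n$ rate without smoothing parameters when the regression has smoothness at least $d/2$.

*The second minimizes a kernel distance* (Huang et al., 2006; Kallus, 2020). Huling and Mak (2020) prove root-$n$ consistency of unpenalized energy weights, assuming a bound on the weights and a regression in the kernel's native space. Hirshberg, Maleki and Zubizarreta (2019) prove efficiency for penalized weights, again with a regression in that space.

*The third concerns minimal smoothness.* Let $\alpha$ and $\beta$ be the smoothness of the regression and of the density ratio. Root-$n$ estimation uniformly over Hölder balls requires $\alpha+\beta\ge d/2$ (Robins et al., 2009). Liu, Mukherjee, Newey and Robins (2017) attain efficiency for $\alpha+\beta>d/2$ using sample splitting, pilot estimates, a growing basis and U-statistics of diverging order. Unlike us, they need no smoothness of the source density.

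We show that an unpenalized minimum distance rule reaches the same threshold when both densities are $\beta$-Hölder and the source density is positive. Our contributions are as follows.

- **A closed form with nothing to tune.** The distance does not depend on the sample sizes, the smoothness, the support or its dimension.
- **Efficiency for every outcome.** On a compact manifold without boundary, $\beta>d/2$ gives efficiency for every square-integrable outcome, with no smoothness of its regression. If the target density is positive too, all weights are positive with probability tending to one.
- **The distribution process.** In the same setting, the weighted distribution function has the efficient Gaussian limit. Lang et al. asked for a limit theorem for the corresponding Wasserstein process.
- **Adaptation down to the threshold.** For bounded outcomes, the same weights are efficient whenever $\alpha>0$ and $\alpha+\beta>d/2$. On convex domains this holds when the regression is sufficiently smooth near the boundary.

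A sharp spike in a kernel is known to act as a ridge penalty. This idea comes from work on benign overfitting (Bartlett et al., 2020; Haas et al., 2023; Barzilai and Shamir, 2024), and it explains why our weights converge to the density ratio. The main difficulty is the bias, which must be $o(n^{-1/2})$ although each weight effectively averages only about $\log n\log\log n$ observations. We control it by proving that the *expected* weight is a smooth function of location. The proof combines a Neumann series, as in higher order influence functions, with Markov's inequality for polynomials, as in the polynomial method of Nisan and Szegedy (1994).

Section 2 presents the estimator and the results. Section 3 treats missing data, and Section 4 discusses limitations. The proofs are in the supplementary material that follows.

## 2 LL-estimator under covariate shift

We observe an i.i.d. source sample $(X_i,Y_i)$, $i\le n$, from $F_0$. Independently, we observe the covariates $\tilde X_j$, $j\le m$, of an i.i.d. target sample from $F_1$. The covariates take values in $\mathcal X\subset\mathbb R^D$, and $dF_1/dF_0=r(x)$. The parameter is $\theta=\mathbb E_1g(X,Y)$.

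Put $g_1(x)=\mathbb E\{g(X,Y)\mid X=x\}$, and define the oracle estimator
$$
\theta^*=\frac1m\sum_{j=1}^mg_1(\tilde X_j)+\frac1n\sum_{i=1}^nr(X_i)\{g(X_i,Y_i)-g_1(X_i)\}.
$$
If $m/n\to\tau$, the limiting variance of $\sqrt m(\theta^*-\theta)$ is
$$
\sigma^2_{\rm eff}=\operatorname{Var}_1\{g_1(X)\}+\tau\,\mathbb E_0[r^2(X)\operatorname{Var}\{g(X,Y)\mid X\}].
$$
This is the semiparametric efficiency bound (Lang et al., 2026, Lemma 1). An estimator equal to $\theta^*+o_p(n^{-1/2})$ is therefore asymptotically linear and efficient.

### 2.1 Minimum log-log distance estimator

Let
$$
\psi(x)=\frac1{\log\log(e^e+|x|^{-2})},\qquad\psi(0)=0,\qquad k=1-\psi .
$$
The *log-log distance* between two measures of total mass one is defined by
$$
\mathcal L^2(F,G)=-\iint\psi(x-x')\,d(F-G)(x)\,d(F-G)(x').
$$
The LL-weights and the LL-estimator are
$$
\hat p=\mathop{\arg\min}_{p\in\mathbb R^n:\ \sum_ip_i=1}\mathcal L\Big(\sum_ip_i\delta_{X_i},\ \frac1m\sum_j\delta_{\tilde X_j}\Big),\qquad
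\hat\theta=\sum_i\hat p_i\,g(X_i,Y_i).
$$

**Proposition 1.** *$\mathcal L$ is a metric. Let $K=\{k(X_i-X_l)\}_{i,l}$ and $\bar k_i=m^{-1}\sum_jk(X_i-\tilde X_j)$. If the $X_i$ are distinct, the minimizer is unique and equals*
$$
\hat p=K^{-1}\bar k+\frac{1-\mathbf 1^\top K^{-1}\bar k}{\mathbf 1^\top K^{-1}\mathbf 1}\,K^{-1}\mathbf 1 .
$$

### 2.2 Asymptotic properties of the LL-estimator

Write $C^\beta$ for the Hölder space and $H^\alpha$ for the $L^2$-Sobolev space.

**Assumption 1.** $\mathcal X$ is a compact $C^\infty$ submanifold of $\mathbb R^D$, of dimension $d\ge1$ and without boundary.

**Assumption 2.** The covariate densities $f_0,f_1$, taken with respect to volume on $\mathcal X$, belong to $C^\beta(\mathcal X)$ for some $\beta>0$. Moreover, $\inf f_0>0$ and $m/n\to\tau\in(0,\infty)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, together with one of the following conditions:*

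*(i) $\beta>d/2$ and $\mathbb E_0g^2(X,Y)<\infty$;*

*(ii) $\mathbb E(g^2\mid X)$ is bounded, and $g_1\in H^\alpha(\mathcal X)$ with $\alpha>0$ and $\alpha+\beta>d/2$.*

*Then*
$$
\hat\theta=\theta^*+o_p(n^{-1/2}),\qquad\sqrt m(\hat\theta-\theta)\overset d\longrightarrow\mathcal N(0,\sigma^2_{\rm eff}).\tag{1}
$$
*In case (ii), the remainder is uniform over models with the same $\mathcal X,\alpha,\beta$ and common bounds on $1/f_0$, $\mathbb E(g^2\mid X)$ and the Hölder and Sobolev norms.*

The next theorem concerns the weights themselves and the estimated target distribution.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\beta>d/2$.*

*(i) We have $\max_i|n\hat p_i-r(X_i)|=o_p(1)$. In particular, if $\inf f_1>0$, then with probability tending to one $\hat p$ is also the minimizer over the probability simplex.*

*(ii) Let $\mathcal G$ be a uniformly bounded class whose $L^2(F_0)$ bracketing numbers at radius $\delta$ are $O(\delta^{-\nu})$ for some $\nu>0$. Then*
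$$
\sup_{g\in\mathcal G}|\hat\theta(g)-\theta^*(g)|=o_p(n^{-1/2}).
$$
*In particular, $\sqrt m\{\sum_i\hat p_iI(X_i\le x,Y_i\le y)-F_1(x,y)\}$ converges weakly, in the supremum norm, to the Gaussian limit of the efficient oracle process.*

### 2.3 Covariate domains with a boundary

**Theorem 3.** *Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. Suppose that Assumption 2 holds and that $\mathbb E(g^2\mid X)$ is bounded. Suppose also that $g_1=h_0+h$ on $\mathcal X$, where*

- *$h_0\in H^{\alpha_0}(\mathbb R^d)$ for some $\alpha_0>d/2$;*
- *$h\in H^\alpha(\mathbb R^d)$ is supported in the interior of $\mathcal X$, with $\alpha>0$ and $\alpha+\beta>d/2$.*

*Then (1) holds.*

Wald intervals need no tuning either. Let $Z_i=g(X_i,Y_i)$, and let $X_{i'}$ be the source point nearest to $X_i$, with ties broken at random. Following the matched-pair idea of Abadie and Imbens (2006), set
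$$
\hat\sigma^2=\sum_i\hat p_iZ_iZ_{i'}-\hat\theta^2+\frac m2\sum_i\hat p_i^2(Z_i-Z_{i'})^2 .
$$

**Proposition 2.** *If $g$ is bounded and the conditions of Theorem 1 or 3 hold, then $\hat\sigma^2=\sigma^2_{\rm eff}+o_p(1)$.*

## 3 Extension to missing data problems

Let $(X_i,Y_i,R_i)$, $i\le N$, be i.i.d., with $Y_i$ observed only if $R_i=1$. Assume $\mathbb P(R=1\mid X,Y)=\pi(X)$. Use the $n$ complete cases as the source and the $m=N-n$ other cases as the target. We estimate $\mu=\mathbb Eg(X,Y)$ by
$$
\hat\mu=N^{-1}\Big\{\sum_iR_i\,g(X_i,Y_i)+m\hat\theta\Big\}.
$$

**Corollary 1.** *Suppose that $\pi\not\equiv1$, and that $\pi$ and the density of $X$ are positive and belong to $C^\beta(\mathcal X)$, with $\beta>0$. If $\mathcal X$, $\beta$ and $g$ are as in Theorem 1 or 3, then*
$$
\sqrt N(\hat\mu-\mu)\overset d\longrightarrow\mathcal N\Big(0,\ \operatorname{Var}\{g_1(X)\}+\mathbb E\frac{\operatorname{Var}(g\mid X)}{\pi(X)}\Big).
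$$
*This variance is the semiparametric efficiency bound.*

## 4 Discussion

One fixed distance gives efficient weights in every dimension, without a penalty, a nuisance model or sample splitting. Several limitations remain.

The results are asymptotic. Some error bounds in the proofs decay only as powers of $\log\log n$, and we make no claim about finite-sample performance. The proofs use smoothness of both densities, which is stronger than smoothness of their ratio. Positivity of the weights is proved only in the setting of Theorem 2(i); elsewhere they may be signed. Finally, Theorem 3 does not cover regressions that are rough up to the boundary.

## Supplementary material: proofs

Let $P,Q$ be the two covariate laws and $P_n,Q_m$ their empirical measures. Write $Ph=\int h\,dP$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $\mathcal X$ unless the context is $\mathbb R^D$, and a function $b$ on $\mathcal X$ is identified with the measure $b\,dx$. In both geometries, a ball of radius $\rho\le1$ centered in $\mathcal X$ meets $\mathcal X$ in volume $\asymp\rho^d$.

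The constants $c,C$ do not depend on $n$, and $L=\log\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. For a kernel $k$, let $H_k$ be its reproducing kernel Hilbert space on $\mathbb R^D$, and put $\|\eta\|_k^2=\iint k(x-y)\,d\eta\,d\eta$.

By decreasing $\alpha$ and $\beta$, we may assume that $\alpha\le d/2$ and that $\beta$ is not an integer. Put $\alpha=0$ in Theorems 1(i) and 2. Fix $0<\beta'<\beta$ and $\gamma$ such that
$$
d/2<\gamma<\alpha+\beta' .
$$
Sections S1–S3 apply to both geometries.

### S1 The kernel and proof of Proposition 1

The function $\Psi(s)=1/\log\log(e^e+1/s)$ increases from $0$ to $1$ on $(0,\infty)$ and maps the upper half-plane into itself. It is thus a complete Bernstein function (Schilling, Song and Vondraček, 2012, Theorem 6.2). Hence $\Psi(s)=\int_0^\infty(1-e^{-sz})\varpi(z)\,dz$ for a positive, continuous, decreasing probability density $\varpi$.

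Karamata's Tauberian theorem applied to $\Psi'$, together with the monotonicity of $\varpi$, gives $z\varpi(z)\sim1/\{\log z(\log\log z)^2\}$ as $z\to\infty$. Substituting $z=t^{-2}$, we obtain
$$
k(x)=\int_0^\infty e^{-|x|^2/t^2}a(t)\frac{dt}t,\qquad a(t)\sim\frac1{\log(1/t)\{\log\log(1/t)\}^2}\quad(t\downarrow0).\tag{S1}
$$
The spectral density of $k$ is therefore at least $c_\epsilon(1+|\xi|)^{-D-\epsilon}$ for every $\epsilon>0$. So $\mathcal L(F,G)=\|F-G\|_k$ is a metric, and $K$ is positive definite. A Lagrange multiplier now gives Proposition 1. ∎

By the trace theorem, functions in $H^\gamma(\mathcal X)$ extend boundedly to $H^{\gamma+(D-d)/2}(\mathbb R^D)$. Consequently,
$$
\text{each }h\in H^\gamma(\mathcal X)\text{ has an extension with }\|h\|_{H_k}\le C\|h\|_{H^\gamma}.\tag{S2}
$$

Let $k_n$ be the kernel (S1) with $a$ replaced by $a_n(t)=a(t)\min(1,n^4t)$. Let $S_n$ be its spectral density. For $0<t\le t'\le1$ and $|\xi|\ge1$,
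$$
c\,a_n(t)\le a_n(t')\le C(t'/t)^2a_n(t),\qquad S_n(\xi)\asymp|\xi|^{-D}a_n(1/|\xi|).\tag{S3}
$$
Also $S_n\ge c$ on the unit ball.

The remaining kernel $k-k_n$ is a spike. Its height is $T=(k-k_n)(0)\asymp1/L$, it is at most $e^{-n^2}$ for $|x|\ge n^{-3}$, and $\|(k-k_n)*P\|_\infty\le Cn^{-4}$.

We shall use the following form of Schur's test. For a nonnegative kernel $k^\circ$ and a positive measure $\mu$ on $\mathcal X$,
$$
\mu v^2\le\|k^\circ*\mu\|_\infty\|v\|^2_{H_{k^\circ}},\qquad\|b\mu\|_{k^\circ}^2\le\|k^\circ*\mu\|_\infty\,\mu b^2.\tag{S4}
$$

### S2 A ridge representation

Put $\lambda=T/n$ and $H=\mathbb R\oplus H_{k_n}$. For $v=c+v_0\in H$, the symbols $|v|$ and $\langle\cdot,\cdot\rangle$ denote the $H_{k_n}$ norm and inner product of $v_0$. Give $H$ the Hilbert norm
$$
\|v\|_*^2=\lambda|v|^2+Pv^2 .
$$
We use this norm to identify bilinear forms with operators, and functionals with vectors. Define
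$$
\mathcal A(v,\phi)=\lambda\langle v,\phi\rangle+P_n(v\phi),\qquad w=\mathcal A^{-1}Q_m,\qquad\eta=wP_n-Q_m .
$$
Thus $w$ is a kernel least squares estimate of the density ratio (Kanamori, Suzuki and Sugiyama, 2012), and
$$
\eta(v)=-\lambda\langle w,v\rangle\qquad(v\in H).\tag{S5}
$$
A function $v$ oscillates by at most $2|v|$, so $\|\mathcal A^{-1}\|\le C/\lambda$ for every sample. This gives deterministic bounds of order $n^C$, which we use without comment on events of negligible probability.

By (S5), the numbers $\tilde p_i=w(X_i)/n$ sum to one, and $T\tilde p_i+k_n*\eta(X_i)$ is constant in $i$. So $\tilde p$ minimizes
$$
\Big\|\sum_ip_i\delta_{X_i}-Q_m\Big\|_{k_n}^2+T\Big(\sum_ip_i^2+\frac1m\Big)
$$
subject to $\sum_ip_i=1$. With probability tending to one, all covariates are at least $n^{-3}$ apart. The coefficients of this quadratic then differ from those of $\mathcal L^2$ by $O(e^{-n^2})$. Strong convexity gives $\max_i|\hat p_i-\tilde p_i|\le e^{-n}$. **We may therefore replace $\hat p_i$ by $w(X_i)/n$ throughout.**

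Split $k_n=k'+k''$ according to $t>t_1$ and $t\le t_1$, where $t_1=(\log n/n)^{1/d}$. A *pair* is an element $(v',v'')\in(\mathbb R\oplus H_{k'})\times H_{k''}$. It has value $v=v'+v''$ and squared norm $\|v\|_*^2=\lambda|v'|^2+\lambda|v''|^2+Pv^2$. The minimum norm decomposition embeds $H$ isometrically in the space of pairs.

**Lemma S1.** *There is $B_n=o(n/\log n)$ such that every pair satisfies*
$$
\|v'\|_\infty^2\le B_n\|v\|_*^2,\qquad\|v\|_\infty^2\le o(n)\|v\|_*^2 .
$$
*Let $\mu_N$ be the empirical measure of $N\in\{n,m\}$ draws from a law $\mu$ with density at most $C$. Put*
$$
\Delta=\sup_{\|v\|_*\le1}|(\mu_N-\mu)v^2|+\lambda^{-1}\|k''*\mu_N\|_\infty .
$$
*For every fixed $A$, the $L^q$ norm of $\Delta$ with $q=A\log n$ tends to zero, uniformly in $\mu$.*

*Proof.* We have $k''\le CG/(L^2\log n)$, where
$$
G(x)=\int_0^{t_1}e^{-|x|^2/t^2}\frac{dt}t\le\tfrac12e^{-|x|^2/t_1^2}\log(1+t_1^2/|x|^2).
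$$
Since $\int(e^{G(x-y)/2}-1)\,d\mu(y)\le Ct_1^d$, it follows that $\mathbb E\exp\{N\,G*\mu_N(x)/2\}\le n^C$. The kernel $k''$ is $Cn^4$-Lipschitz, so a net of polynomial size gives
$$
\|\Delta''\|_{L^q}=O(1/L),\qquad\text{where }\Delta''=\lambda^{-1}\|k''*(\mu_N+\mu)\|_\infty.
$$
By (S4), $(\mu_N+\mu)v''^2\le\Delta''\|v\|_*^2$. In the same way $Pv''^2\le o(1)\|v\|_*^2$, and hence $Pv'^2\le C\|v\|_*^2$.

Let $\ell^d=L\log n/n$. For $|x-y|\le\ell$,
$$
|v'(x)-v'(y)|^2\le2|v'|^2\int_{t_1}^\infty\min(1,\ell^2/t^2)\,a(t)\frac{dt}t\le\frac{C\log L}{L^2\log n}|v'|^2 .
$$
Averaging over $y$ gives the first bound, with $B_n=Cn\log L/(L\log n)$. The second bound follows from $k''(0)\le C/L^2=o(n\lambda)$.

Let $\varphi(x)$ represent the functional $v\mapsto v'(x)$. Then $\|\varphi\|_*^2\le B_n$ and $\|\mu(\varphi\otimes\varphi)\|\le C$. The operator Bernstein inequality with intrinsic dimension (Minsker, 2017) shows that $\Delta'=\|(\mu_N-\mu)(\varphi\otimes\varphi)\|$ satisfies
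$$
\mathbb P(\Delta'>t)\le Cn\exp\{-cn\min(t,t^2)/B_n\}.
$$
Hence $\|\Delta'\|_{L^q}\to0$. Expanding $v^2$ gives $\Delta\le C[\Delta'+\Delta''+\{(1+\Delta')\Delta''\}^{1/2}]$. ∎

Choose $\epsilon_n\to0$ slowly. The event $\Omega$ that $\Delta\le\epsilon_n$ for both samples then holds w.o.p. On $\Omega$ we have $\|\mathcal A-I\|=o(1)$ and $\|w\|_*\le C$. These bounds persist if one source point is deleted or replaced, because $\|\delta_x\|_*^2=o(n)$.

Define $\Gamma(h)=\inf_{v\in H}\{\lambda|v|^2+P(h-v)^2\}$. Truncate $h$ at frequency $\lambda^{-1/(2\gamma)}$, apply (S2), and discard the $H_{k-k_n}$ component using (S4). This gives
$$
\Gamma(h)\le C\lambda^{t/\gamma}\|h\|_{H^t}^2\quad(0\le t\le\gamma).\tag{S6}
$$
By density, $\Gamma(h)\to0$ for every $h\in L^2$.

For $v\in H$,
$$
\mathcal A(w-v)=(Q_m-Q)-(P_n-P)(v\,\cdot)+P\{(r-v)\,\cdot\}-\lambda\langle v,\cdot\rangle .
$$
Take the $v$ that attains $\Gamma(r)$. On $\Omega$, we get $\|w-v\|_*\le C\{\epsilon_n+\Gamma(r)^{1/2}\}$. Therefore
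$$
\mathbb E\,(P_n+P)(w-r)^2\to0.\tag{S7}
$$

### S3 The expected weights are smooth

Put $u=\mathbb Ew$ and $b=\mathbb E\eta$. Cauchy–Schwarz gives $|\mathbb E\eta(h)|\le C\|h\|_2$, so $b$ has a density. By (S5),
$$
\|u\|_*+\|b\|_2\le C,\qquad\int vb\,dx=-\lambda\langle u,v\rangle\quad(v\in H).\tag{S8}
$$

Let $\varphi_s$ be the flow of a smooth, compactly supported vector field on $\mathbb R^D$. Put $\langle v,\phi\rangle_s=\langle v\circ\varphi_{-s},\phi\circ\varphi_{-s}\rangle$.

**Lemma S2.** *On an interval $|s|\le s_1$ that does not depend on $n$, the forms $\langle\cdot,\cdot\rangle_s$ on $H_{k_n}$ are smooth in operator norm. Each derivative is bounded uniformly in $n$.*

*Proof.* These forms are dual to
$$
\mathcal B_s(\eta_1,\eta_2)=\iint k_n(\varphi_sx-\varphi_sy)\,d\eta_1(x)\,d\eta_2(y).
$$
Inversion is smooth near the identity. It therefore suffices to show that $|\partial_s^j\mathcal B_s(\eta_1,\eta_2)|\le C_j\|\eta_1\|_{k_n}\|\eta_2\|_{k_n}$ for $|s|\le1$.

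Consider a scale $t\le1$ of the mixture, and fix an integer $N>D$. We have $|\varphi_sx-\varphi_sy|\asymp|x-y|$, and every $s$-derivative of $\varphi_sx-\varphi_sy$ is $O(|x-y|)$. Hence
$$
\big|(1-t^2\nabla_x^2)^N(1-t^2\nabla_y^2)^N\,\partial_s^je^{-|\varphi_sx-\varphi_sy|^2/t^2}\big|\le C_je^{-c|x-y|^2/t^2},
$$
where $\nabla^2$ is the Laplacian. By Schur's test, this scale contributes at most
$$
C_jt^D\prod_{i=1}^2\|(1-t^2\nabla^2)^{-N}\eta_i\|_{L^2(\mathbb R^D)}.
$$
By (S3), $\int_0^1t^D(1+t^2|\xi|^2)^{-2N}a_n(t)\,dt/t\le CS_n(\xi)$. Cauchy–Schwarz in $t$ now gives the required bound for the scales $t\le1$.

The scales $t>1$ form a kernel with a smooth Hilbert-valued feature map $\Phi$. The function $\Phi(\varphi_sx)-\Phi(x)$ and its $s$-derivatives are smooth and compactly supported in $x$. Their integrals against $\eta_i$ have norm at most $C\|\eta_i\|_{H^{-2N}}\le C\|\eta_i\|_{k_n}$. Also $\|\int\Phi\,d\eta_i\|\le\|\eta_i\|_{k_n}$. Leibniz's rule completes the proof. ∎

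**Lemma S3.** *Let $\chi\in C^\infty(\mathcal X)$, with support in the interior if $\mathcal X$ has a boundary. Each of $\chi u$ and $\chi b$ is within $Cn^{-4}$, in $L^2$, of a function whose $H^{\beta'}$ norm is at most $C$.*

*Proof.* Take a flow that preserves $\mathcal X$, with Jacobian $J_s$ on $\mathcal X$.

*Step 1: a polynomial approximation.* Let $f$ be any probability density with $|f/f_0-1|\le1/16$, and sample $P_n$ from $f$. We keep the norm $\|\cdot\|_*$ unchanged. Put
$$
\mathcal E_s=\lambda\langle\cdot,\cdot\rangle_s+P_n(\cdot\,\cdot)-I.
$$
After decreasing $s_1$, Lemma S2 gives $\|\mathcal E_s\|\le1/8+\Delta$. It also gives
$$
\|\partial_s^i\mathcal E_s^j\|\le C_i(1+j)^i(1/8+\Delta)^j .
$$
Define operators $U_j:H\to H$ and $V_j:H\to L^2(\mathcal X)$ by
$$
U_j(s,f)y=\mathbb E_f(-\mathcal E_s)^jy,\qquad V_j(s,f)y=\text{the density of }\mathbb E_f\big[\{(-\mathcal E_s)^jy\}P_n\big].
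$$
Let $J=\lceil5\log n\rceil$. By Lemma S1, the $L^{2J+4}$ norm of $1/8+\Delta$ is eventually at most $1/4$. For $V_j$, we also use Cauchy–Schwarz and $P_nv^2\le(2+\Delta)\|v\|_*^2$. We obtain
$$
\|\partial_s^iU_j\|+\|\partial_s^iV_j\|\le C_i2^{-j}\qquad(j\le J).\tag{S9}
$$
Put $U=\sum_{j\le J}U_j$ and $V=\sum_{j\le J}V_j$. The remainder of the Neumann series is $(I+\mathcal E_s)^{-1}(-\mathcal E_s)^{J+1}$. So $U$ and $V$ differ from the corresponding expectations for $(I+\mathcal E_s)^{-1}$ by at most $C\lambda^{-1}4^{-J}\le n^{-4}$.

*Step 2: smoothness in the density.* Each term in the expansion of $U_j$ or $V_j$ involves at most $j+1$ observations. Hence these operators, and their $s$-derivatives, are polynomials in $f$ of degree at most $j+1$.

By Markov's inequality, a polynomial of degree $N$ bounded by one on $[-1,1]$ has its $l$-th derivative bounded there by $N^{2l}$. Apply this along lines in the affine space $\{\int f=1\}$, and polarize. On the set $|f/f_0-1|\le1/32$, the bound (S9) gives
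$$
\|\partial_s^i\partial_f^lU_j\|+\|\partial_s^i\partial_f^lV_j\|\le C_{i,l}(j+1)^{2l}2^{-j},
$$
where derivatives in $f$ refer to the supremum norm. The right side is summable in $j$. So every mixed derivative of $U$ and $V$ is bounded uniformly in $n$.

*Step 3: moving the sample.* The points $\varphi_{-s}(X_i)$ and $\varphi_{-s}(\tilde X_j)$ have densities $f_0^s=(f_0\circ\varphi_s)J_s$ and $f_1^s=(f_1\circ\varphi_s)J_s$. These are $C^\beta$ curves in the supremum norm. For the moved points, $w\circ\varphi_s$ solves (S5) with the form $\langle\cdot,\cdot\rangle_s$.

Let $q^s$ be the functional $v\mapsto\int vf_1^s\,dx$. The solution is linear in the independent target measure. So, for small $|s|$, Step 1 gives
$$
u\circ\varphi_s=U(s,f_0^s)q^s+O(n^{-4}),\qquad(b\circ\varphi_s)J_s=V(s,f_0^s)q^s-f_1^s+O(n^{-4})
$$
in $L^2$. By Step 2, the leading terms are $L^2$-valued curves whose $C^\beta$ norms are at most $C$.

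*Step 4: Sobolev bounds.* By a partition of unity, we may assume that $\chi$ is supported in one chart. Let $h$ be $\chi u$ or $\chi b$ in that chart. Choose the flow to be a coordinate translation near the support of $\chi$. For an integer $N>\beta$, Step 3 bounds the $L^2$ norm of the $N$-th difference of $h$, with step $s$ in that coordinate, by $C(|s|^\beta+n^{-4})$.

Average the square of this bound over $0\le s\le1/R$, and sum over the coordinates. Plancherel's theorem gives
$$
\int_{|\xi|>R}|\hat h|^2\le C(R^{-2\beta}+n^{-8}).
$$
Truncating $\hat h$ at $R=n^{4/\beta}$ and multiplying by a cutoff of the chart proves the lemma. ∎

### S4 Bias and uniform bounds under Assumption 1

Put $W_n=\lambda^{-(\gamma-\beta')_+/(2\gamma)}$. When $\alpha=0$, we have $W_n=1$.

**Lemma S4.** *We have $|u|+\|u\|_\infty\le CW_n$ and*
$$
\|b\|_{H^{-\alpha}}\le C\lambda^{(\alpha+\beta')/\{\gamma+\max(\gamma,\beta')\}}=o(n^{-1/2}).
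$$

*Proof.* Let $x=\|b\|_{k_n}+n^{-2}$. By (S2) and (S4), $\|b\|_{H^{-\gamma}}\le C\|b\|_k\le Cx$. Interpolating with Lemma S3 for $\chi=1$ gives
$$
\|b\|_{H^{-t}}\le Cx^{(t+\beta')/(\gamma+\beta')}\qquad(0\le t\le\gamma).\tag{S10}
$$
By (S8), $\|b\|_{k_n}^2=\lambda^2|u|^2=-\lambda\int ub\,dx$. Apply Lemma S3 to $u$, and use (S10) with $t=\min(\gamma,\beta')$. This gives
$$
x^2\le C\lambda x^{(t+\beta')/(\gamma+\beta')},\qquad\text{so}\qquad x\le C\lambda^{(\gamma+\beta')/\{\gamma+\max(\gamma,\beta')\}}.
$$
The errors of order $n^{-4}$ are absorbed because $n^{-2}\le x\le C$. The lemma follows from (S10) with $t=\alpha$, together with $|u|\le x/\lambda$ and $\|u\|_\infty\le2|u|+C\|u\|_2$. ∎

A superscript $(i)$ will mean that source point $i$ is deleted, with the normalization $1/n$ unchanged. We have
$$
w-w^{(i)}=-n^{-1}w(X_i)(\mathcal A^{(i)})^{-1}\delta_{X_i}.\tag{S11}
$$
On $\Omega$, this gives $\|w^{(i)}\|_\infty\le2\|w\|_\infty$. It also shows that a point $x$ inserted in place of $X_i$ receives a value of $w$ of size at most $2|w^{(i)}(x)|$.

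**Lemma S5.** *W.o.p., $\|w-u\|_\infty=o(W_n)$.*

*Proof.* We work in the space of pairs, where $w$ has the same value and $\lambda w''=-k''*\eta$. Put
$$
\Theta=1+\|w\|_\infty+n^{C_0}I(\Omega^c),
$$
with $C_0$ large. Then $\|w''\|_\infty\le C\epsilon_n\Theta$ for every sample.

Fix $x\in\mathcal X$. Let $y$ be the functional $v\mapsto v'(x)$, and put $\kappa=\mathcal A^{-1}y$ and $Z=w'(x)=Q_m\kappa$. On $\Omega$, Lemma S1 gives $\|\kappa\|_*^2+\|\kappa'\|_\infty\le CB_n$. Testing the equation for $\kappa$ against pairs $(0,v'')$ gives $\lambda\kappa''=-k''*(\kappa P_n)$. Thus $\|\kappa''\|_\infty\le\epsilon_n\|\kappa\|_\infty$, and
$$
\|\kappa\|_\infty+P\kappa^2\le CB_n .
$$
The same bound holds for every $\kappa^{(i)}$.

For each of the $n+m$ observations, let $D_i(\cdot)$ be the change in $Z$ caused by inserting that observation, as a function of its location. By (S11), $|D_i|\le C\Theta|\kappa^{(i)}|/n$ for a source point on $\Omega$. For a target point, $D_i=\kappa/m$. By the definition of $\Theta$, every sample therefore satisfies
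$$
\|D_i\|_\infty\le CB_n\Theta/n,\qquad PD_i^2\le CB_n\Theta^2/n^2 .
$$

Reveal the observations one at a time, with filtration $\mathcal F_i$. Put $N_i=\mathbb E(\Theta^2\mid\mathcal F_i)^{1/2}$ and $N^*=\max_iN_i$. The function $D_i$ does not depend on observation $i$. So the $i$-th increment of the Doob martingale of $Z$ is bounded by $CB_nN_{i-1}/n$, and its conditional variance is at most $CB_nN_{i-1}^2/n^2$.

Freedman's (1975) inequality for the stopped martingale gives, for $0<\epsilon\le1$ and $t\ge1$,
$$
\mathbb P(|Z-\mathbb EZ|>\epsilon t,\ N^*\le t)\le2\exp(-c\epsilon^2n/B_n).
$$
Take a union bound over dyadic $t\le n^C$ and over a polynomial net of points $x$. Such a net suffices because $w'$ is $1/2$-Hölder with constant $n^C$. Since $n/B_n\gg\log n$, we conclude that w.o.p.
$$
\|w-u\|_\infty\le o(1)N^*,\qquad\Theta\le\Theta_0+o(1)N^*,\qquad\text{where }\Theta_0=1+\|u\|_\infty.\tag{S12}
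$$

Let $\Upsilon=(\Theta^2-4\Theta_0^2)_+$ and $\Upsilon^*=\max_i\mathbb E(\Upsilon\mid\mathcal F_i)$. Then $N^{*2}\le4\Theta_0^2+\Upsilon^*$. By (S12), $\Upsilon\le o(1)\Upsilon^*$ w.o.p. Doob's inequality gives, for every $A$,
$$
\|\Upsilon\|_{L^2}\le o(1)\|\Upsilon\|_{L^2}+O(n^{-A}).
$$
Hence $\|\Upsilon^*\|_{L^2}=O(n^{-A})$, and $N^*\le3\Theta_0\le CW_n$ w.o.p. Substituting this in (S12) proves the lemma. ∎

### S5 Proofs of Theorems 1 and 2

**Fluctuations of the imbalance.** Let $\|h\|_\infty\le n$. Put $z=\mathcal A^{-1}P_n(h\,\cdot)$ and $e=h-z$. By the symmetry of $\mathcal A$, we have $\eta(h)=-Q_me$. Moreover,
$$
z-z^{(i)}=n^{-1}e^{(i)}(X_i)\,\mathcal A^{-1}\delta_{X_i}.
$$
Thus inserting $X_i$ changes $\eta(h)$ by $n^{-1}w(X_i)e^{(i)}(X_i)$. On $\Omega$, the same identity gives $|e^{(i)}(X_i)|\le2|e(X_i)|$.

Resample each observation in turn, and let $\mathcal V$ be the conditional expectation, given the data, of the sum of squared changes in $\eta(h)$. On $\Omega$,
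$$
n\mathcal V\le C\big[P_n(we)^2+\max_iP(w^{(i)}e^{(i)})^2+(Q_m+P)e^2\big].\tag{S13}
$$
For $v\in H$, we have $\mathcal A(z-v)=P_n\{(h-v)\,\cdot\}-\lambda\langle v,\cdot\rangle$, and likewise for $z^{(i)}$. Hence, on $\Omega$,
$$
(P_n+P+Q_m)e^2+\max_iP(e^{(i)})^2\le C\{\lambda|v|^2+(P_n+P+Q_m)(h-v)^2\}.\tag{S14}
$$
The Efron–Stein inequality and its moment version (Boucheron et al., 2005) state that
$$
\|\eta(h)-\mathbb E\eta(h)\|_{L^q}\le C_q\|\mathcal V^{1/2}\|_{L^q}\qquad(q\ge2).\tag{S15}
$$
Under Assumption 1, Lemmas S4 and S5 therefore give
$$
n\operatorname{Var}\{\eta(h)\}\le CW_n^2\,\Gamma(h)+o(1).\tag{S16}
$$

**Proof of Theorem 2(i).** Here $W_n=1$, so $|u(x)-u(y)|^2\le2\psi(x-y)|u|^2\le C\psi(x-y)$. The functions $u$ are thus equicontinuous. By (S7), they converge to $r$ in $L^2$, and hence uniformly. Lemma S5 now gives $\|w-r\|_\infty=o(1)$ w.o.p. ∎

**Proof of Theorem 1.** With $\varepsilon_i=g(X_i,Y_i)-g_1(X_i)$, we have
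$$
\hat\theta-\theta^*=\eta(g_1)+\frac1n\sum_i(w-r)(X_i)\,\varepsilon_i.\tag{S17}
$$
Given the covariates, the last term is centered and has variance $n^{-1}P_n\{(w-r)^2\operatorname{Var}(g\mid X)\}$. This variance is $o_p(1/n)$, by Theorem 2(i) in case (i) and by (S7) in case (ii).

In case (ii), Lemma S4 gives $\mathbb E\eta(g_1)=\int g_1b\,dx=o(n^{-1/2})$. By (S6) and (S16),
$$
n\operatorname{Var}\{\eta(g_1)\}\le C\lambda^{\{\alpha-(\gamma-\beta')_+\}/\gamma}+o(1)\to0 .
$$
These bounds, and the bound (S6) for $\Gamma(r)$, depend only on the quantities listed in the theorem. This gives the stated uniformity.

In case (i), put $h=g_1I(|g_1|\le n)$. With probability tending to one, $\eta(h)=\eta(g_1)$. Lemma S4 gives $|\mathbb E\eta(h)|\le\|b\|_2\|g_1\|_2=o(n^{-1/2})$. Also $\Gamma(h)\le2\Gamma(g_1)+2P(g_1-h)^2\to0$, so (S16) gives $\operatorname{Var}\{\eta(h)\}=o(1/n)$.

Thus (S17) is $o_p(n^{-1/2})$ in both cases. The central limit theorem for $\theta^*$ completes the proof. ∎

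**Proof of Theorem 2(ii).** Let $\mathcal R(g)$ be $\sqrt n$ times (S17); it is linear in $g$. For uniformly bounded $g$ and fixed $q\ge2$, we claim that
$$
\|\mathcal R(g)\|_{L^q}\le C_q(\|g\|_{L^2(F_0)}+n^{-1/2}).\tag{S18}
$$
For the first term of (S17), use Lemmas S4 and S5 and (S13)–(S15) with $v=0$. For the second, use the conditional Marcinkiewicz–Zygmund inequality. In both cases, Rosenthal's inequality bounds the $L^{q/2}$ norm of an empirical mean of a bounded nonnegative function by $C_q$ times its expectation plus $C_q/n$. This proves (S18).

Choose brackets of radius $2^{-j}$, and one member of $\mathcal G$ in each, for $j_0\le j\le j_1$ with $2^{-j_1}\asymp n^{-2/3}$. Take $q\ge\max(2,4\nu)$. By (S18), the sum over levels of the largest chaining increment has $L^q$ norm at most
$$
C\sum_{j=j_0}^{j_1}2^{2j\nu/q}(2^{-j}+n^{-1/2})\le C2^{-j_0/4}.
$$

W.o.p. the weights $w$ are bounded. The oscillation of $\mathcal R$ within a finest bracket is then at most $C\sqrt n$ times empirical means of the bracket width and of its conditional expectation. By Bernstein's inequality, these oscillations are uniformly $O_p\{\sqrt n(n^{-2/3}+\log n/n)\}=o_p(1)$.

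At level $j_0$ there are finitely many functions, and Theorem 1 applies to each. Letting $j_0\to\infty$ proves the uniform expansion.

The classes $\{g_1\}$ and $\{r(g-g_1)\}$ inherit polynomial bracketing numbers, so they are Donsker. Indicators of lower orthants have polynomial bracketing numbers under any law. This proves the last assertion. ∎

### S6 Proof of Theorem 3

Here $D=d$. The last term of (S17) is negligible by (S7). With probability tending to one,
$$
\|\eta\|_k^2\le\lambda^2|w|^2+T(P_nw^2/n+1/m)+e^{-n}\le C\lambda .
$$
Since $h_0\in H_k$ and $\lambda=o(1/n)$, we have $\eta(h_0)=o_p(n^{-1/2})$. It remains to treat the bounded function $h$.

**Localization.** Using a fixed smooth cutoff, write $1/S_n=M+M_0$. Here $M\ge0$ vanishes for $|\xi|\le1$, and $M_0\ge0$ vanishes for $|\xi|\ge2$. Let $\langle\cdot,\cdot\rangle_M$ be the form with Fourier multiplier $M$, and put
$$
\bar M(t)=(1+t)^d\big/a_n\{1/(1+t)\}.
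$$
By (S3), $\bar M$ is increasing up to a constant, and $\bar M(t')/\bar M(t)\le C\{(1+t')/(1+t)\}^{d+2}$ for $t'\ge t$. Differentiating the Gaussian mixture gives
$$
|\nabla^jM(\xi)|\le C_j(1+|\xi|)^{-j}\bar M(|\xi|).
$$
So the convolution kernel of $M$ is smooth and rapidly decreasing away from the origin, uniformly in $n$. It annihilates constants.

Fix a compact neighborhood $\mathcal K$ of the support of $h$ in the interior of $\mathcal X$. Fix also a smooth $\chi$, supported in that interior and equal to one near $\mathcal K$. For $v\in H$ and for $\phi\in H$ supported in $\mathcal K$,
$$
\langle v,\phi\rangle=\langle\chi v,\phi\rangle_M+O(\lambda^{-1/2}\|v\|_*\|\phi\|_2),\qquad\int(1+\lambda\bar M)|\widehat{\chi v}|^2\le C\|v\|_*^2.\tag{S19}
$$
For the first statement, $M_0$ contributes at most $C|v|\|\phi\|_2$, and $(1-\chi)v$ contributes at most $C\sup_{\mathbb R^d}|v(x)|\,\|\phi\|_2$. Both $|v|$ and this supremum are at most $C\lambda^{-1/2}\|v\|_*$. If $v$ is also supported in $\mathcal K$, the error is only $O(\|v\|_2\|\phi\|_2)$.

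For the second statement, separate the low frequencies of $v$, which form a smooth bounded function. On the remaining part, multiplication by $\chi$ is bounded in the $\bar M$-weighted norm, by the growth bound on $\bar M$ and Young's inequality.

**Bias.** Mollify $h$ at scale $1/R$, where $R=n^{1/d}$, using a smooth compactly supported kernel of order greater than $\alpha+\beta'$. Call the result $h_R$. Lemma S3 gives
$$
\Big|\int(h-h_R)b\,dx\Big|\le C(R^{-\alpha-\beta'}+n^{-4}).
$$
By (S8) and (S19), $\int h_Rb\,dx=-\lambda\langle\chi u,h_R\rangle_M+O(\lambda^{1/2})$. We also have
$$
\bar M(|\xi|)\le C(\log n)^2(1+|\xi|)^d(1+|\xi|/R)^2.
$$
Lemma S3 therefore bounds $\lambda|\langle\chi u,h_R\rangle_M|$ by $C\lambda(\log n)^2(1+R^{d-\alpha-\beta'})$. Since $\alpha+\beta'>d/2$, we obtain $\mathbb E\eta(h)=o(n^{-1/2})$.

**Decay.** We next use a commutator argument of the kind familiar from inverses of localized matrices (Jaffard, 1990).

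**Lemma S6.** *Let $\zeta=\zeta_0\{(\cdot-x)/\rho\}$ be supported in $\mathcal K$, where $\zeta_0\in C_c^\infty$ is fixed and $\rho\le1$. Suppose that $\varrho=\lambda\bar M(1/\rho)\le1$. On $\Omega$, if $\mathcal A(z,(1-\zeta)\phi)=0$ for all $\phi\in H$, then*
$$
\|(1-\zeta)^{d+2}z\|_*\le C\varrho^{1/2}\|z\|_* .
$$
*The same holds with $\mathcal A^{(i)}$ in place of $\mathcal A$.*

*Proof.* For $j\ge1$, define
$$
\mathcal A_j(v,\phi)=\sum_{l=0}^j(-1)^l\binom jl\mathcal A(\zeta^lv,\zeta^{j-l}\phi).
$$
The empirical part of $\mathcal A$ cancels in this sum. By (S19), we may replace $\langle\cdot,\cdot\rangle$ by $\langle\cdot,\cdot\rangle_M$, and $v,\phi$ by $\chi v,\chi\phi$, at a cost of $C\lambda^{1/2}\|v\|_*\|\phi\|_*$.

Expand each factor $\zeta$ as a Fourier integral, with frequencies $\omega_1,\ldots,\omega_j$. The multiplier becomes the $j$-fold difference of $M$ at $\xi$, with steps $\omega_l$. Its size is at most
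$$
C\,M_j(\xi)\prod_l(1+\rho|\omega_l|)^C,\qquad\text{where }M_j(\xi)=\frac{\bar M(|\xi|+1/\rho)}{(1+\rho|\xi|)^j}.
$$
This follows from the derivative bounds when $|\xi|\ge\max(1/\rho,2\sum_l|\omega_l|)$, and from the growth bound on $\bar M$ otherwise.

We have $M_j(\xi)\le CM_j(\xi+\omega)(1+\rho|\omega|)^C$ and $\int|\hat\zeta(\omega)|(1+\rho|\omega|)^Cd\omega\le C'$. Moreover,
$$
\lambda\bar M(|\xi|+1/\rho)\le C\min\{1+\lambda\bar M(|\xi|),\ \varrho(1+\rho|\xi|)^{d+2}\},
$$
so $\lambda M_j\le C\varrho^{\min\{1,j/(d+2)\}}(1+\lambda\bar M)$. Cauchy–Schwarz and (S19) now give
$$
\|\mathcal A_j\|\le C\varrho^{\min\{1/2,\ j/(d+2)\}}.
$$

For $j\ge1$, the binomial theorem gives
$$
0=\mathcal A(z,(1-\zeta)^j\phi)=\mathcal A((1-\zeta)^jz,\phi)+\sum_{l=1}^j(-1)^l\binom jl\mathcal A_l((1-\zeta)^{j-l}z,\phi).
$$
Since $\|\mathcal A^{-1}\|\le2$, induction yields $\|(1-\zeta)^jz\|_*\le C\varrho^{\min\{1/2,j/(d+2)\}}\|z\|_*$. Take $j=d+2$. ∎

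**Variance.** Fix a cutoff $\zeta$ that equals one on the support of $h$ and has support $\mathcal K_0$ in the interior of $\mathcal K$. Apply Lemma S6 with $\rho=1$ to $z=\mathcal A^{-1}P_n(h\,\cdot)$. On $\Omega$, Lemma S1 then gives
$$
\sup_{\mathcal X\setminus\mathcal K_0}|e|\le o(\sqrt n)\,\lambda^{1/2}=o(1).
$$

For $x\in\mathcal K_0$, write $w(x)=Q_m\kappa$ with $\kappa=\mathcal A^{-1}\delta_x$. On $\Omega$, we have $\|\kappa\|_*^2\le n$. For $\rho_0=(\log^3n/n)^{1/d}\le\rho\le c$, Lemma S6 gives
$$
Q_m\{\kappa^2I(|\cdot-x|>\rho)\}\le C(\log n)^2\rho^{-d}.
$$
By Chernoff's bound on a grid, w.o.p. every ball of radius $\rho\ge\rho_0$ has $Q_m$-mass at most $C\rho^d$. Apply Cauchy–Schwarz on the ball of radius $\rho_0$ around $x$ and on the dyadic annuli outside it. This gives $\sup_{\mathcal K_0}|w|\le(\log n)^C$ w.o.p.

Both bounds also hold for $e^{(i)}$ and $w^{(i)}$. Split the integrals in (S13) into $\mathcal K_0$ and its complement. On $\mathcal K_0$ use (S14), and on the complement use $P_nw^2+P(w^{(i)})^2\le C$. By (S15),
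$$
n\operatorname{Var}\{\eta(h)\}\le(\log n)^C\,\Gamma(h)+o(1).
$$
This tends to zero by (S6), because $\alpha>0$. Theorem 3 follows. ∎

### S7 Proofs of Proposition 2 and Corollary 1

By (S7) and the boundedness of $g$, we may replace $n\hat p_i$ by $r(X_i)$ in the two sums defining $\hat\sigma^2$.

The nearest neighbor graph has degree bounded in terms of $D$. Hence $\mathbb E|\phi(X_{i'})|\le CP|\phi|$. Approximation by continuous functions then gives $\mathbb E|\phi(X_{i'})-\phi(X_i)|\to0$ for every bounded measurable $\phi$.

Given the covariates, the means of the two sums therefore converge in probability to $\mathbb E_1g_1^2$ and $\tau\mathbb E_0\{r^2\operatorname{Var}(g\mid X)\}$, where the second includes its factor $m/2$. Their conditional variances are $O(1/n)$ by the degree bound. Since $\hat\theta\to\theta$ in probability, Proposition 2 follows. ∎

For Corollary 1, condition on the response indicators. The two samples are independent, and their covariate densities are proportional to $\pi f$ and $(1-\pi)f$, where $f$ is the density of $X$. Almost surely, $m/n\to\tau\in(0,\infty)$, and $1+\tau r=1/\pi$. Theorem 1 or 3 gives
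$$
\hat\mu=\frac1N\sum_{i=1}^N\Big[g_1(X_i)+\frac{R_i}{\pi(X_i)}\{g(X_i,Y_i)-g_1(X_i)\}\Big]+o_p(N^{-1/2}).
$$
The central limit theorem completes the proof. ∎

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci.* 117.

Barzilai, D. and Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. *ICML*.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Haas, M., Holzmüller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

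Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Huang, J., Smola, A., Gretton, A., Borgwardt, K. and Schölkopf, B. (2006). Correcting sample selection bias by unlabeled data. *NIPS*.

Huling, J. D. and Mak, S. (2020). Energy balancing of covariate distributions. arXiv:2004.13962.

Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré C* 7.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* 21.

Kanamori, T., Suzuki, T. and Sugiyama, M. (2012). Statistical analysis of kernel-based least-squares density-ratio estimation. *Mach. Learn.* 86.

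Lang, J., Zhang, Q. and Liu, Y. (2026). Minimum Wasserstein distance estimator under covariate shift: closed-form, super-efficiency and irregularity. arXiv:2601.07282.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

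Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* 90.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.
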